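# MASE: Margin-based Alignment Generalizes to Unseen Domains from Logarithmically Many Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial methods for Domain Generalization (DG) learn features on which the source domains look alike, in the hope that an unseen domain will look alike too. This work determines how many sources justify that hope, with no Gaussian, overlap or genericity assumption. We prove that every linear feature extractor that erases $s$ directions and aligns $O(s\log(r/\rho))$ randomly drawn sources also aligns most unseen domains, against all heads of margin $\rho$ and first-layer width $r$. The bound does not depend on the feature dimension, although the extractor has about $s$ parameters per dimension. The same quantity bounds the number of failures on an arbitrary sequence of domains. We show that $\Omega(s\log(1/\rho))$ sources are necessary for any learner, that no finite number suffices without a margin, and that risk minimization can need $(4\rho)^{-s}/2$. We also give a finite-sample method, **MASE**, and prove that its exponential dependence on $1/\rho$ is unavoidable.

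## 1 Introduction

A classifier trained on a few data distributions is often deployed on a new one. Domain adaptation handles this by using target data during training. The DG setting allows no target data, so the learner must decide from the source domains alone which features will remain reliable.

Adversarial DG methods make this decision by aligning the sources. MADG [1] does so with a margin-based discrepancy, and bounds the unseen target error by

$$\sum_i\pi_i\,\mathrm{err}^{\rho}_{D_i}(f)+\epsilon+\gamma+\bar\lambda. \tag{1}$$

Here $\epsilon$ is the largest discrepancy between sources, $\gamma$ is the distance from the target to their convex hull, and $\bar\lambda$ is the ideal joint loss. Training reduces $\epsilon$, but the bound gives no control of $\gamma$. Two questions are therefore left open. When does aligning the sources align an unseen domain? And does the margin matter for this?

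This work answers both questions for linear extractors placed on a fixed backbone and followed by arbitrary Lipschitz heads. A margin adversary can only see moments of bounded degree. The directions along which these moments agree form an algebraic variety. A new source can split a component of this variety, but Bézout's inequality limits how often that happens before the pieces become too small to contain the retained features.

The contributions are as follows. (i) We prove a dimension-free bound on the number of sources, which replaces $\epsilon+\gamma$ in Eqn. (1) by a term that decays exponentially in that number. (ii) We extend it to arbitrary sequences of domains, approximate alignment and finite samples. (iii) We prove a matching lower bound, and show that the margin, the alignment constraint and the large sample size are each necessary. (iv) For smooth nonlinear extractors, we give a bound that is polynomial in the dimension and independent of network size.

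## 2 Related Work

We first discuss guarantees for adversarial DG. Albuquerque et al. [2] introduced the convex hull analysis, and Dayal et al. [1] combined it with the margin disparity discrepancy of Zhang et al. [3]. Deng et al. [4] studied adversarial invariance under randomly drawn domains, with a guarantee for targets close to frequently seen sources. Dwork et al. [5] characterized the number of domains needed when one hypothesis is good on all of them. Their bound uses a domain shattering dimension and min-max risk minimization, and the total sample cost was later improved in [6]. These results do not use invariance. Proposition 1 shows that min-max risk minimization can need exponentially more sources than alignment does.

Bounds in terms of the number of spurious features are known for Gaussian latent models with nondegenerate or randomly perturbed parameters [7, 8, 9]. Such assumptions can even allow fewer than $s$ sources, which Theorem 4 rules out in general. The closest technical work is that of Király et al. [10]. They view an aligned subspace as part of the zero set of cumulant polynomials and prove identifiability for generic polynomials. We borrow this viewpoint, which also appears in sharp Cramér–Wold theorems [11]. Our induction on degrees follows Heintz and Schnorr [12], and its online use follows weighted majority [13]. To our knowledge, no earlier bound for this problem is both distribution-free and linear in $s$ without a dependence on the dimension.

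## 3 Preliminaries

A domain is a distribution on $\mathcal X\times\{1,\dots,k\}$, where $\mathcal X$ is the unit ball of $\mathbb R^d$. We fix one source $D_0$ as a reference. Unless stated otherwise, the other sources $D_1,\dots,D_N$ and the unseen domain $U$ are drawn independently from an arbitrary distribution $\mathcal P$ over domains. We make the usual measurability conventions. Throughout, $\rho,\alpha,\beta,\delta\in(0,1)$ and $r,s\ge1$, and $C,c_0>0$ are absolute constants.

A scoring function $f$ has the classifier $h_f(x)=\arg\max_y f(x,y)$, whose error is $\mathrm{err}_D(h_f)$. As in [1, 3], its margin and margin error are

$$\rho_f(x,y)=\tfrac12\Big(f(x,y)-\max_{y'\ne y}f(x,y')\Big),\qquad \mathrm{err}^\rho_D(f)=\mathbb E_D\,\Phi_\rho(\rho_f(x,y)),$$

where $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$.

The class of *heads* $\mathcal F_r$ consists of the functions $f(x,y)=\varphi_y(Ax)$, where $A\in\mathbb R^{r\times d}$ has operator norm at most $1$ and each $\varphi_y$ is $1$-Lipschitz. It contains linear heads with unit weight vectors when $r=k$. It also contains all $1$-Lipschitz networks, of any depth, with $r$ first-layer units. A *test* is a function $\ell(x,y)=\varphi_y(Ax)$ with $A$ as before and each $\varphi_y:\mathbb R^r\to[0,1]$ being $(1/\rho)$-Lipschitz. The margin loss of every head is a test.

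The feature extractor is the orthogonal projection $P_V$ onto a subspace $V$ of codimension at most $s$. We write $f_V(x,y)=f(P_Vx,y)$ and define the *margin discrepancy*

$$\Delta_V(D,D')=\sup_{\text{tests }\ell}\big|\mathbb E_D\,\ell(P_Vx,y)-\mathbb E_{D'}\,\ell(P_Vx,y)\big|.$$

Unlike the discrepancy of [3], it is symmetric and does not fix a classifier. We say that $V$ *aligns* $D$ if $\Delta_V(D,D_0)=0$. Alignment without labels is the case $k=1$.

Finally, put

$$K=\lceil 160\,r/(\rho\alpha)\rceil .$$

For $\nu_y=D(\cdot,y)-D'(\cdot,y)$, define the *moment gap*, in Hilbert–Schmidt norm, by

$$M_V(D,D')^2=\sum_{y}\sum_{j=0}^K\|T_{y,j}\|^2,\qquad T_{y,j}=\int (P_Vx)^{\otimes j}\,d\nu_y .$$

The *moment polynomials* are $m_{y,j}(\xi)=\int(\xi^\top x)^j\,d\nu_y$ for $j\le K$. When $D'=D_0$, we denote their common zero set in $\mathbb C^d$ by $Z(D)$. A symmetric tensor is determined by its polynomial, so

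$$M_V(D,D_0)=0\iff V\subseteq Z(D)\iff V+iV\subseteq Z(D). \tag{2}$$

## 4 Margin-based Alignment on Unseen Domains: Theory

This section derives the generalization bound. We first compare the margin discrepancy with the moment gap (Lemma 1) and track the subspaces that remain aligned as sources arrive (Lemma 2). These give the main result and its target error bound (Theorem 1 and Corollary 1). We then remove the assumptions of random domains (Theorem 2) and exact alignment (Theorem 3). All proofs are in the Appendix.

**Lemma 1.** *For every subspace $V$ and every pair of domains,*

$$\Delta_V\le \alpha/2+\sqrt k\,e^K M_V\qquad\text{and}\qquad M_V^2\le 8K^2\Delta_V .$$

Lemma 1 is where the margin enters. It lets us replace a domain by finitely many polynomial equations of degree at most $K$.

**Lemma 2.** *From any sequence $D_1,D_2,\dots$ one can build, one domain at a time, finite lists $\mathcal L_0=\{\mathbb C^d\},\mathcal L_1,\dots$ of weighted irreducible varieties with the following properties.*

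*(a) $\mathbb C^d$ has weight $1$, and every listed variety has weight at least $(2K)^{-s}$.*

*(b) At step $t$, each listed $Y\subseteq Z(D_t)$ is kept. Every other listed $Y$ is replaced by subvarieties whose total weight is at most half that of $Y$.*

*(c) Every $V$ of codimension at most $s$ that aligns $D_1,\dots,D_t$ lies in a member of $\mathcal L_t$.*

We can now state the main theorem.

**Theorem 1.** *Suppose that*

$$N\ \ge\ \frac2\beta\Big(s\ln(2K)+\ln\frac1\delta\Big).$$

*Then, with probability at least $1-\delta$, every subspace $V$ of codimension at most $s$ that aligns the sources satisfies*

$$\mathcal P\{U:\ \Delta_V(U,D_0)>\alpha\}\le\beta. \tag{3}$$

**Remark 1:** The theorem holds for all aligned subspaces at once, so it does not matter how $V$ was trained. The erased coordinates may depend on the retained ones and on the label in any way, and differently in each domain.

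**Remark 2:** Solving for $\alpha$, the discrepancy of a $1-\beta$ fraction of unseen domains is at most

$$\frac{322\,r}{\rho}\exp\Big(-\frac{\beta N/2-\ln(1/\delta)}{s}\Big).$$

**Corollary 1.** *(a) If $\Delta_V(U,D_0)\le\alpha$, then $\mathrm{err}_U(h_{f_V})\le \mathrm{err}^\rho_{D_0}(f_V)+\alpha$ for all $f\in\mathcal F_r$.*

*(b) Apply Theorem 1 to the input marginals, with $(2r,\rho/2)$ in place of $(r,\rho)$. For each $V$ and $U$ covered by its conclusion, all $f\in\mathcal F_r$ and all mixture weights $\pi$,*

$$\mathrm{err}_U(h_{f_V})\le\sum_i\pi_i\,\mathrm{err}^\rho_{D_i}(f_V)+\bar\lambda+\alpha,$$

*where $\bar\lambda=\inf_{f^*\in\mathcal F_r}\big(\sum_i\pi_i\,\mathrm{err}^\rho_{D_i}(f^*_V)+\mathrm{err}^\rho_U(f^*_V)\big)$.*

**Remark 3:** Part (b) is Eqn. (1) with $\alpha$ in place of $\epsilon+\gamma$. Part (a) shows that aligning with labels removes $\bar\lambda$ as well.

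The next result needs no distribution over domains.

**Theorem 2.** *Let $D_1,D_2,\dots$ be any sequence of domains aligned by an unknown subspace of codimension at most $s$. Suppose that this subspace admits a head whose margin error on $D_0$ is at most a known $\tau$. There is a randomized learner that chooses $h_t$ from $D_0,\dots,D_{t-1}$ and satisfies*

$$\mathbb E\,\#\{t:\ \mathrm{err}_{D_t}(h_t)>\tau+\alpha\}\le 2s\ln(2K).$$

Bézout's inequality does not apply to approximate equations. For these we use a second argument, which intersects $V$ with a random subspace of dimension $s+1$.

**Theorem 3.** *Let $N\ge\frac C\beta\big(s\ln\frac K\beta+\ln\frac1\delta\big)$ and $\eta=(CK)^{-K}/\sqrt{kN}$. With probability at least $1-\delta$, Eqn. (3) holds for every $V$ of codimension at most $s$ with $\max_iM_V(D_i,D_0)\le\eta$. In particular, it holds whenever $\max_i\Delta_V(D_i,D_0)\le\eta^2/(8K^2)$.*

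## 5 MASE: Methodology

Theorem 3 leads to Margin-based Alignment by Subspace Erasure (MASE). Let $\hat D_i$ be the empirical distribution of $n$ examples from $D_i$.

**Estimating the discrepancy.** The moment gap is the maximum mean discrepancy for the kernel $\mathbb 1[y=y']\sum_{j\le K}\langle P_Vx,P_Vx'\rangle^j$. It can therefore be computed from the samples without training an adversary.

**Constrained optimization.** MASE returns the classifier $\hat h$ of a feasible pair that is within $\alpha$ of the optimum of

$$\min_{\operatorname{codim}V\le s,\ f\in\mathcal F_r}\ \mathrm{err}^\rho_{\hat D_0}(f_V)\quad\text{subject to}\quad \max_i M_V(\hat D_i,\hat D_0)\le\eta/2 .$$

Call $\mathcal P$ *$s$-invariant* if some $V^*$ of codimension at most $s$ aligns almost every domain. Write $\mathrm{opt}=\inf_{f\in\mathcal F_r}\mathrm{err}^\rho_{D_0}(f_{V^*})$.

**Corollary 2.** *Let $\mathcal P$ be $s$-invariant, let $N$ and $\eta$ be as in Theorem 3, and let $n\ge16(K+1)(N+1)/(\delta\eta^2)$. With probability at least $1-2\delta$,*

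$$\mathcal P\{U:\ \mathrm{err}_U(\hat h)>\mathrm{opt}+4\alpha\}\le\beta .$$

The required sample size is $e^{O(K\log K)}kN^2/\delta$, which is again independent of $d$. The guarantee is statistical, and we do not claim that the optimization is efficient.

## 6 More Theoretical Analysis and Ablations

We now remove the ingredients one at a time. The first two ablations follow from a lower bound that applies to all learners and all output classifiers.

**Theorem 4.** *Let $k=2$, $m\ge1$, $d=r=10sm$, $\beta\le1/8$ and $N\le sm/(96\beta)$. Assume one of the following.*

*(a) $\rho\le 1/(40\,d^{3/2}10^m)$, and the learner sees the sources exactly.*

*(b) $\rho\le c_0d^{-7}$, and the learner sees $n$ examples per source, with $nN\le\exp(1/(16\rho d^5))$.*

*Then for every learner there is an $s$-invariant $\mathcal P$ with $\mathrm{opt}\le1/10$ such that, with probability at least $1/8$, the output $h$ satisfies $\mathcal P\{U:\mathrm{err}_U(h)>1/5\}>\beta$.*

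**Margin.** For small $\rho$ and $s\le\rho^{-1/2}$, part (a) allows $m=\lfloor\ln(1/\rho)/20\rfloor$. Adding zero coordinates extends it to larger $r$ and $d$. Hence, for small constants $\alpha,\delta$ and $s\ln(1/\rho)\le r\le\min\{d,\rho^{-O(1)}\}$, the optimal number of sources is

$$\Theta\big(s\log(1/\rho)/\beta\big).$$

Without a lower bound on the margin, no finite number of sources suffices, even for $d=2$ and $s=r=1$ (Appendix D).

**Sample size.** Take $s=1$, constant $\alpha,\beta,\delta$, and $\log(1/\rho)\ll d=r=\rho^{-o(1)}$. By Corollary 2, $\exp(\rho^{-1-o(1)})$ examples per source allow $O(\log(1/\rho))$ sources. By part (b), there is a sample size $\exp(\rho^{-1+o(1)})$ at which $\Omega(d)$ sources are still needed. Thus the exponent of $1/\rho$ in $\log n$ is optimal.

**Alignment.** Risk minimization alone can be exponentially worse.

**Proposition 1.** *Let $k=2$, $\rho\le1/8$ and $d=r=s+1$. There is an $s$-invariant $\mathcal P$ with $\mathrm{opt}\le0.1$ for which the following holds. Given at most $(4\rho)^{-s}/2$ sources, every $f\in\mathcal F_r$ that minimizes the average or the maximum source margin error has error at least $0.9$ on at least half of the domains.*

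**Nonlinear extractors.** Theorem 1 does not extend to nonlinear extractors. Erasing a single rotation angle can require $\Omega(d)$ sources at margin $\Theta(d^{-3/2})$ (Appendix D). A bound independent of network size is nevertheless possible.

Fix a set $\mathcal S$ of styles and functions $b_1,\dots,b_J:\mathcal S\to[-1,1]$, such as low-degree monomials on $[-1,1]^s$. For $L\ge1$ and $p\le d$, call $G:\mathbb R^d\to\mathbb R^p$ *$L$-regular* if it is $L$-Lipschitz and has a decoder $g(z,\sigma)=\sum_jb_j(\sigma)g_j(z)$ on $[0,1]^p\times\mathcal S$ such that:

- $G(g(z,\sigma))=z$, and the image of $g$ contains the source inputs;
- each $g_j$ and its first two derivatives have norm at most $L$.

Define $\Delta_G$ as before, using all $[0,1]$-valued tests that are $(1/\rho)$-Lipschitz in $G(x)$.

**Theorem 5.** *Let $N\ge\frac{C}{\alpha\beta}\big(Jd^2\ln\frac{2JLd}{\alpha\rho}+\ln\frac k\delta\big)$. With probability at least $1-\delta$, every $L$-regular $G$ under which $(G(x),y)$ has the same law in $D_0,\dots,D_N$ satisfies $\mathcal P\{U:\Delta_G(U,D_0)>\alpha\}\le\beta$.*

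## 7 Conclusion

This work showed that margin-based alignment by a linear extractor generalizes to unseen domains. The number of sources needed is the number of erased directions times a logarithm of the inverse margin. This rate is optimal, can be exponentially better than that of risk minimization, and has no margin-free analogue. It remains open whether the factor $\log r$ is needed for very wide heads, and what the exact dependence on $d$ is for nonlinear extractors.

## Appendix

### A Standard tools

- **Bernstein's inequality.** If a bounded function $F$ on $\mathbb R^r$ has Fourier support in $[-b,b]^r$, then $\|\partial_iF\|_\infty\le b\|F\|_\infty$.
- **Bézout's inequality** [14]. Let $Y\subseteq\mathbb C^d$ be irreducible, and let $p$ be a polynomial of degree at most $K$ that does not vanish identically on $Y$. The irreducible components of $Y\cap\{p=0\}$, if any, have dimension $\dim Y-1$ and total degree at most $K\deg Y$.
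- **Warren's bound** [15]. Any $u\ge v$ real polynomials of degree at most $\ell$ in $v$ variables have at most $(8e\ell u/v)^v$ sign patterns.
- **The net theorem** [16]. Suppose a family of sets has at most $\Pi$ traces on any $2N$ points, and $N\ge8/a$. The probability that $N$ independent points all miss some member of measure greater than $a$ is at most $2\Pi\,2^{-aN/2}$.
- **The Carbery–Wright inequality** [17]. A nonnegative polynomial $q$ of degree at most $\ell$ in Gaussian variables satisfies $\Pr(q\le\theta)\le C_1\ell\,(\theta/\mathbb Eq)^{1/\ell}$, where $C_1$ is absolute.

### B Exact alignment

**Proof of Lemma 1.** Put $b=28\sqrt r/(\rho\alpha)$ and $R=b\sqrt r$. The Jackson density, proportional to $(\sin(bt/4)/t)^4$, has Fourier support $[-b,b]$ and variance $12/b^2$. Given a test $\varphi_y(Ax)$, let $F_y$ be the convolution of $\varphi_y$ with the product of $r$ such densities. Then $0\le F_y\le1$ and

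$$\|F_y-\varphi_y\|_\infty\le\sqrt{12r}/(b\rho)\le\alpha/8 .$$

By Bernstein's inequality, each of the $r^j$ entries of $\nabla^jF_y$ is at most $b^j$ in absolute value. Thus $\|\nabla^jF_y\|\le R^j$ everywhere. Since $K\ge2eR$, the degree-$K$ Taylor polynomial of $F_y$ at $0$ has error at most

$$R^{K+1}/(K+1)!\le2^{-K}\le\alpha/8$$

on the unit ball.

The measures $|\nu_y|$ have total mass at most $2$. Replacing each $\varphi_y$ by this polynomial therefore changes the difference of expectations by at most $\alpha/2$. As $\|A\|\le1$, the polynomials contribute at most

$$\sum_y\sum_{j\le K}\frac{R^j}{j!}\|T_{y,j}\|\le e^R\sum_y\max_j\|T_{y,j}\|\le \sqrt k\,e^KM_V .$$

For the second inequality, fix a label $y$ and a vector $w\in V$ with $\|w\|\le1$. Consider the test that equals $\frac12\big(1+(w^\top x)^j/\max\{j,1\}\big)$ on label $y$ and $\frac12$ on the other labels. It is $\frac12$-Lipschitz in $w^\top x\in[-1,1]$, and we extend it by clipping. It gives $|m_{y,j}(w)|\le2K\Delta_V$. Hence

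$$\|T_{y,j}\|^2=\int m_{y,j}(P_Vx)\,d\nu_y(x)\le2K\Delta_V\,|\nu_y|(\mathcal X).$$

Summing over $y$ and $j$ gives $M_V^2\le4K(K+1)\Delta_V\le 8K^2\Delta_V$. ∎

**Proof of Lemma 2.** Give a variety $Y$ the weight $\deg(Y)\,(2K)^{-\operatorname{codim}Y}$. If a listed $Y$ is not contained in $Z(D_t)$, take the first moment polynomial $p$ of $D_t$ that does not vanish on $Y$. Replace $Y$ by the irreducible components of $Y\cap\{p=0\}$, and discard those of codimension greater than $s$.

Part (a) is immediate. The new components have total degree at most $K\deg Y$ and codimension one higher, which gives (b).

For (c), Lemma 1 and Eqn. (2) show that the irreducible variety $V+iV$ lies in $Z(D_1),\dots,Z(D_t)$. Whenever a listed $Y\supseteq V+iV$ is replaced, $V+iV$ lies in one of the new components. That component has codimension at most $s$, so it is not discarded. ∎

**Proof of Theorem 1.** Call a variety $Y$ *bad* if $\mathcal P\{U:Y\not\subseteq Z(U)\}>\beta$. If $Y$ is not bad, then none of its subvarieties is bad. Let $W_t$ be the total weight of the bad members of $\mathcal L_t$.

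Given the past, each bad member is replaced at the next step with probability greater than $\beta$. By Lemma 2(b),

$$\mathbb E[W_{t+1}\mid D_1,\dots,D_t]\le(1-\beta/2)\,W_t .$$

Thus $\mathbb EW_N\le e^{-\beta N/2}$. By Lemma 2(a) and Markov's inequality, $\mathcal L_N$ has a bad member with probability at most $(2K)^se^{-\beta N/2}\le\delta$.

Suppose it has none. By Lemma 2(c), every aligned $V$ lies in a variety that is not bad. So $V\subseteq Z(U)$ for a set of $U$ of measure at least $1-\beta$. For these $U$, Eqn. (2) and Lemma 1 give $\Delta_V(U,D_0)\le\alpha/2$. ∎

**Proof of Corollary 1.** Part (a) holds because the margin loss is a test and dominates the 0-1 loss.

For (b), write $\ell$ and $\ell^*$ for the margin losses of $f$ and $f^*$, and set

$$\psi(z)=\min\Big\{1,\ \min_{y'}\big[\ell(z,y')+\ell^*(z,y')\big]\Big\}.$$

This function is $(2/\rho)$-Lipschitz and depends only on an orthogonal projection of rank at most $2r$. It is therefore an unlabeled test for the parameters $(2r,\rho/2)$. For all $(z,y)$,

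$$\mathbb 1[h_f(z)\ne y]\le\psi(z)+\ell^*(z,y),\qquad \psi(z)\le\ell(z,y)+\ell^*(z,y).$$

The second inequality is immediate. For the first, suppose $h_f(z)\neq y$ and $\ell^*(z,y)<1$. Then $\ell(z,y)=1$, and $\ell^*(z,y')=1$ for all $y'\ne y$. So $\psi(z)=1$.

Put $z=P_Vx$. Integrate the first inequality over $U$ and the second over $\sum_i\pi_iD_i$. The two integrals of $\psi$ differ by at most $\alpha$. Taking the infimum over $f^*$ proves the claim. ∎

**Proof of Theorem 2.** Call a variety *useful* if it contains a subspace $V$ with a head $f$ such that $\mathrm{err}^\rho_{D_0}(f_V)\le\tau$. A variety that is not useful has no useful subvariety. At time $t$, draw a useful $Y\in\mathcal L_{t-1}$ with probability proportional to its weight, and predict with such a pair $(V,f)$.

If $Y\subseteq Z(D_t)$, the error is at most $\tau+\alpha$ by Lemma 1 and Corollary 1(a). Let $p_t$ be the probability that $Y\not\subseteq Z(D_t)$. Step $t$ multiplies the useful weight by at most $1-p_t/2$. This weight starts at $1$ and, by Lemma 2(a) and (c), never falls below $(2K)^{-s}$. Hence $\sum_tp_t\le2s\ln(2K)$. ∎

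### C Approximate alignment

**Proof of Theorem 3.** Using the moment polynomials of $D$ relative to $D_0$, define

$$q_D(\xi)=\sum_y\sum_{j\le K}|m_{y,j}(\xi)|^2/j! .$$

If $\xi$ is a standard complex Gaussian vector in $V+iV$, Wick's formula gives $\mathbb E\,(\xi^\top x)^j\overline{(\xi^\top x')^j}=j!\,\langle P_Vx,P_Vx'\rangle^j$. Therefore

$$\mathbb E\,q_D(\xi)=M_V(D,D_0)^2. \tag{4}$$

Let $\Gamma$ be a $d\times(s+1)$ standard complex Gaussian matrix, independent of the sources. Put $\theta=4N\eta^2$ and

$$\mathcal R_t=\{D:\ q_D(\Gamma t)>\theta\},\qquad t\in\mathbb C^{s+1}.$$

Let $E$ be the event that some $\mathcal R_t$ has $\mathcal P$-measure greater than $\beta/2$ and contains none of $D_1,\dots,D_N$.

*The event $E$ is unlikely.* For fixed $\Gamma$, each $q_D(\Gamma t)$ is a real polynomial of degree at most $2K$ in $2s+2$ real variables. Warren's bound and the net theorem give

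$$\Pr(E)\le2\Big(\frac{16eKN}{s+1}\Big)^{2s+2}2^{-\beta N/4}\le\frac\delta2$$

when $C$ is large enough.

*A failure makes $E$ likely.* Fix sources for which some $V$ satisfies the hypothesis but violates Eqn. (3). Choose a unit vector $t$, depending only on $P_{V^\perp}\Gamma$, with $P_{V^\perp}\Gamma t=0$. This is possible because there are at most $s$ equations in $s+1$ unknowns. The matrix $P_V\Gamma$ is independent of $P_{V^\perp}\Gamma$, so $\xi=\Gamma t$ is standard Gaussian in $V+iV$.

By Eqn. (4) and Markov's inequality, $\mathcal R_t$ contains a source with probability at most $N\eta^2/\theta=1/4$.

Now let $\Delta_V(U,D_0)>\alpha$. Lemma 1 gives $M_V(U,D_0)>\alpha/(2\sqrt k e^K)$. By Eqn. (4) and the Carbery–Wright inequality,

$$\Pr(U\notin\mathcal R_t)\le2C_1K\Big(\frac{16\,kN\eta^2e^{2K}}{\alpha^2}\Big)^{1/(2K)}=\frac{2eC_1}{C}\Big(\frac4\alpha\Big)^{1/K}\le\frac18$$

for large $C$, since $4/\alpha\le2^K$. These domains $U$ have measure greater than $\beta$. By Markov's inequality, $\mathcal R_t$ contains at least half of that measure with probability at least $3/4$.

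Thus $E$ has conditional probability at least $1/2$ given any failing sources, so such sources have probability at most $\delta$. The last assertion of the theorem follows from Lemma 1. ∎

**Proof of Corollary 2.** The gap $M_{\mathbb R^d}$ is the distance between means of a feature map with squared norm at most $K+1$. Hence $\mathbb E\,M_{\mathbb R^d}(\hat D_i,D_i)^2\le(K+1)/n$. With probability at least $1-\delta$, all $N+1$ of these distances are at most $\eta/4$.

On this event, since $M_V\le M_{\mathbb R^d}$, the subspace $V^*$ is feasible and every feasible $V$ satisfies the hypothesis of Theorem 3. Lemma 1 also gives $\Delta_V(\hat D_0,D_0)\le\alpha$ for all $V$. The returned pair therefore has margin error at most $\mathrm{opt}+3\alpha$ on $D_0$. Theorem 3 and Corollary 1(a) complete the proof. ∎

### D Lower bounds

**Proof of Theorem 4.**

*Construction.* Divide the $d$ coordinates into $s$ blocks, and each block into $m$ groups of $10$. Choose a hidden set $S$ by picking one coordinate from each group, uniformly and independently. Let $u_i\in\{0,1\}^d$ indicate the part of $S$ in block $i$, and put $V^*=\{u_1,\dots,u_s\}^\perp$.

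Let $q=20d$. In each case below we choose a law $Q$ on $\{0,\dots,B\}^d$, not depending on $S$, such that

$$2\rho B\sqrt d\le1\qquad\text{and}\qquad 0<Q(x_c\equiv0\bmod q)\le2/q\ \text{ for every coordinate } c.$$

Inputs are scaled by $2\rho$, so they lie in $\mathcal X$. Let $Q_c$ be $Q$ conditioned on $x_c\equiv0\bmod q$, and let $\bar Q=\frac1d\sum_cQ_c$.

All domains have balanced labels, and their inputs with label $2$ follow $\bar Q$. Inputs with label $1$ follow $Q$ in $D_0$ and follow $Q_c$ in the domain $E_c$. The distribution $\mathcal P$ gives mass $1-8\beta$ to $D_0$ and mass $8\beta/(sm)$ to each $E_c$ with $c\in S$.

*A good invariant head exists.* Let $h_S(x)=2$ exactly when $x_c\equiv0\bmod q$ for some $c\notin S$. Its error on $D_0$ is at most

$$\tfrac12\cdot\tfrac1{10}+\tfrac12\cdot\tfrac{2d}q=\tfrac1{10}.$$

The subspace $V^*$ contains every coordinate vector outside $S$. After scaling, the projections $X_1,X_2$ of the two classes of $h_S$ onto $V^*$ are therefore at distance at least $2\rho$. The head $f(z,y)=-\operatorname{dist}(z,X_y)$ has margin at least $\rho$ wherever $h_S$ is correct. So $\mathrm{opt}\le1/10$.

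*Every learner fails.* In the average of all $d$ domains $E_c$, the label is independent of the input. Any classifier $h$ thus has average accuracy $1/2$. By Markov's inequality, $\mathrm{err}_{E_c}(h)>1/4$ for at least a third of the coordinates $c$. Call these coordinates bad.

Each source reveals the hidden coordinate of at most one group. The expected fraction of revealed groups is at most $8\beta N/(sm)\le1/12$. In every other group, the hidden coordinate is uniform given the sources and $h$. The expected fraction of bad coordinates in $S$ is therefore at least $1/3-1/12=1/4$.

This fraction exceeds $1/8$ with probability at least $1/7$. When it does, $\mathcal P\{\mathrm{err}_U(h)>1/4\}>\beta$. By averaging, the same probability bound holds for some fixed $S$. It remains to arrange that $V^*$ aligns the domains.

*Case (a).* Let $Q$ be the discrete box spline, that is, the law of $\sum_uT_uu$. Here $u$ ranges over all $s\cdot10^m$ possible values of the vectors $u_i$, and the $T_u$ are independent and uniform on $\{0,\dots,q-1\}$. We may take $B=q10^m$.

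Suppose $u$ has entry $1$ at $c$. Conditionally on all variables except $T_u$, the coordinate $x_c$ is uniform modulo $q$, while $x$ modulo $\mathbb Zu$ is fixed. So the event $x_c\equiv0$ has probability $1/q$ and is independent of $x$ modulo $\mathbb Zu$. Hence $Q_c$ and $Q$ agree modulo $\mathbb Zu$, and $V^*$ aligns $E_c$ for every $c\in S$.

*Case (b).* Put $B=\lfloor1/(2\rho\sqrt d)\rfloor$, and let $Q$ have independent $\mathrm{Binomial}(B,1/2)$ coordinates. Let $u$ be a possible value of some $u_i$ with entry $1$ at $c$. We have

$$q\,\mathbb 1[x_c\equiv0]\,Q-Q=\sum_{j=1}^{q-1}e^{2\pi \mathrm i jx_c/q}\,Q. \tag{5}$$

Push the $j$-th term forward to $\mathbb Z^d/\mathbb Zu$. Its Fourier transform takes the values $\hat Q(\xi)$ with $\langle\xi,u\rangle\equiv2\pi j/q\pmod{2\pi}$. For such $\xi$, some coordinate is at distance at least $2\pi/(qm)$ from $2\pi\mathbb Z$. Since $qm\le2d^2$,

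$$|\hat Q(\xi)|\le\cos\big(\pi/(qm)\big)^B\le e^{-B/d^4}.$$

By Fourier inversion, each of the at most $(B+1)^d$ atoms obeys the same bound. The pushforward of Eqn. (5) therefore has $\ell_1$ norm at most

$$\zeta:=q(B+1)^de^{-B/d^4}\le\exp\big(-1/(8\rho d^5)\big),$$

where we used $\rho\le c_0d^{-7}$. In particular $|q\,Q(x_c\equiv0)-1|\le\zeta$. Modulo $\mathbb Zu$, the laws $Q_c$ and $Q$ are thus within $\zeta$ in total variation.

For $c\in S$ in block $i$, couple $X\sim Q_c$ and $X'\sim Q$ so that they agree modulo $\mathbb Zu_i$ with probability at least $1-\zeta$. Let $Q_c'$ be the law of the point that equals $X$ when they agree and $X'$ otherwise. Then $Q'_c$ agrees exactly with $Q$ modulo $\mathbb Zu_i$, and it is within $\zeta$ of $Q_c$.

Use $Q'_c$ for label $1$ in $E_c$. Now $V^*$ aligns every domain. Each error changes by at most $\zeta$, and the law of the training data changes by at most $nN\zeta$. For small $c_0$ both are below $1/7-1/8$, which proves the claim. ∎

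**No margin.** In case (a) with $s=1$, apply a generic linear map to $\mathbb R^2$ of small norm. Only finitely many directions $u$ and differences of support points occur. A generic map sends every nonparallel pair of them to a nonparallel pair. Alignment is preserved, and $h_S$ becomes a function of one linear feature with some positive margin. The learner's failure is unchanged, and $m$ is arbitrary.

**Rotations.** Take $s=1$ and let $Q$ be uniform on $\mathbb Z_q^d$. Embed $x$ as $z=(e^{2\pi\mathrm ix_c/q}/\sqrt d)_c\in\mathbb R^{2d}$. Let the extractor keep $z_c$ for $c\notin S$ and $z_c\bar z_{c'}$ for $c,c'\in S$, so that it erases one common angle. For $c\in S$, the laws $Q_c$ and $Q$ agree modulo $u_1$, so the domains are aligned. The classifier $h_S$ has margin at least $\sin(\pi/q)/\sqrt d$. The same failure argument gives $N=\Omega(d/\beta)$.

**Proof of Proposition 1.** Let $\Sigma$ be a maximal $2\rho$-separated subset of the ball of radius $1/2$ in $\mathbb R^s$. By volume, $|\Sigma|\ge(4\rho)^{-s}$. Use the labels $\pm1$.

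For $\sigma\in\Sigma$, the domain $E_\sigma$ draws $z$ uniformly from $\{\pm\frac12\}$. With probability $0.9$ it outputs $(z,\sigma)$ with label $\operatorname{sign}z$. Otherwise it outputs $(z,\sigma')$ with label $-\operatorname{sign}z$, where $\sigma'$ is uniform in $\Sigma$. Let $\mathcal P$ be uniform on these domains, with $D_0$ one of them. The $z$-axis aligns them all and gives $\mathrm{opt}\le0.1$.

Clipping margins to $[-\rho,\rho]$ does not change any margin loss. The support is $2\rho$-separated, so every assignment of values in $[-\rho,\rho]$ to it extends to a $1$-Lipschitz function $g$. The head $(g,-g)$ realizes these margins. We can therefore change the loss at one support point without affecting the others.

If $E_\sigma$ is not a source, every source has positive mass at $(z,\sigma)$, all of it with label $-\operatorname{sign}z$. A minimizer must have zero margin loss for that label there, since otherwise all source errors could be reduced together. Its error on $E_\sigma$ is then at least $0.9$. At least half of the domains are not sources. ∎

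### E Nonlinear extractors

**Proof of Theorem 5.** We apply an Occam bound to one cell of the extractor at a time. Put

$$h=\frac{\alpha\rho}{24JL^2d^2},\qquad \kappa=JLdh^2 .$$

Let $\mathcal T$ consist of the closed $\kappa$-neighborhoods of the sets

$$\Big\{\sum_jb_j(\sigma)(v_j+B_jt):\ t\in[0,1]^d,\ \sigma\in\mathcal S\Big\},$$

where the entries of $v_j\in\mathbb R^d$ and $B_j\in\mathbb R^{d\times d}$ are multiples of $\kappa/(4Jd^{3/2})$ in $[-L,L]$. This family does not depend on $G$, and $\ln|\mathcal T|=O\big(Jd^2\ln\frac{2JLd}{\alpha\rho}\big)$.

Put $a=\alpha\beta/2$, and fix $T\in\mathcal T$ and a label $y$. Except with probability $(1-a)^N$, some source falls at or below the $a$-quantile of $D\mapsto D(T\times\{y\})$. By a union bound, with probability at least $1-\delta$ all pairs $(T,y)$ satisfy

$$\mathcal P\big\{U:\ U(T\times\{y\})<\min_iD_i(T\times\{y\})\big\}\le a. \tag{6}$$

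Assume this event and fix $G$. Partition $\mathbb R^p$ into a grid of cubes $I$ of side $h$. Let $I^-$ be the set of points of $I\cap[0,1]^p$ at distance at least $3L\kappa$ from $\partial I$. Averaging over shifts, we can choose the grid so that, under $D_0$, the point $G(x)$ lies outside all the $I^-$ with probability at most $6dL\kappa/h\le\alpha/4$.

Each nonempty $I^-$ is a box. Expand every $g_j$ to first order at a corner of this box and round the coefficients. Each of these two steps moves $g$ by at most $\kappa/2$. We obtain $T_I\in\mathcal T$ that contains $g(I^-\times\mathcal S)$ and lies within $2\kappa$ of it. Since $G$ is $L$-Lipschitz and $G(g(z,\sigma))=z$,

$$g(I^-\times\mathcal S)\subseteq T_I\subseteq G^{-1}(I).$$

Write $\mu(I,y)=D_0\big(G^{-1}(I^-)\times\{y\}\big)$. By alignment, every source gives $T_I\times\{y\}$ mass at least $\mu(I,y)$. By Eqn. (6), the inequality $U\big(G^{-1}(I)\times\{y\}\big)\ge\mu(I,y)$ therefore fails with probability at most $a$ for each pair $(I,y)$.

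The failing pairs have expected total $\mu$-mass at most $a$. By Markov's inequality, this mass is at most $\alpha/2$ for a $1-\beta$ fraction of the domains $U$. Each such $U$ can be coupled with $D_0$ so that the cubes and labels agree with probability at least $1-3\alpha/4$. Hence $\Delta_G(U,D_0)\le3\alpha/4+h\sqrt d/\rho\le\alpha$. ∎
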